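# Minimax Rates for Semi-Supervised Kernel Regression from Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Nadaraya–Watson estimator is fitted to $n$ labelled points in $\mathbb R^d$ and used to pseudo-label $k$ unlabelled points. We ask how accurately the regression function can then be estimated at a target point from the pseudo-labelled dataset and the fitted value at that point. Wang and Lee proposed a hybrid estimator of this kind, whose error reaches the order $n^{-4/(d+8)}$ when $k$ reaches $n^{(d+6)/(d+8)}$. We construct estimators that use the same information and converge faster. With four derivatives of the regression function and the design density, they reach the same accuracy from $n^{4d/(5d+16)}$ unlabelled points for $d\le16$. In one dimension this is $n^{4/21}$ in place of $n^{7/9}$. For every smoothness $s>2$ we obtain an explicit rate in $(n,k)$ with no logarithmic factors. It has up to three regimes and reaches the full-data optimum $n^{-s/(2s+d)}$ with $k$ polynomially smaller than $n$. For Lipschitz kernels we prove a matching lower bound over all choices of bandwidth and all estimators, linear or not, that depend on the pseudo-labels in a uniformly Lipschitz way. We also establish asymptotic normality.

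**Keywords:** bias reduction; kernel regression; minimax rate; pseudo-labelling; semi-supervised learning.

## 1 Introduction

Semi-supervised learning supplements a labelled sample with covariates whose responses are unobserved. One of its simplest techniques is pseudo-labelling (Lee, 2013), in which a fitted model supplies the missing responses and a second model is trained on them. The second stage often sees only the predictions of the first. It is then natural to ask how many predictions are needed, and how they should be used.

In nonparametric regression, gains from covariates alone generally require a link between the design and the regression function (Wasserman and Lafferty, 2007). Without such a link the benchmark is the rate $n^{-s/(2s+d)}$ of Stone (1980), which local polynomials attain from the labelled sample. The bias of the Nadaraya–Watson (NW) estimator can also be reduced by combining several bandwidths, in the spirit of Schucany et al. (1971), or by boosting (Di Marzio and Taylor, 2008; Park et al., 2009). All these methods need further access to the labelled data.

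Closest to our work is that of Wang and Lee. They smooth the pseudo-labels of a single NW fit and mix the result linearly with that fit, building on Lee and Soleymani (2015). They obtain an error of order

$$
\max\Big\{n^{-2/(d+4)}k^{-2d/\{(d+4)(d+6)\}},\ n^{-4/(d+8)}\Big\},\tag{1}
$$

together with asymptotic normality, and give no lower bound. Dang et al. (2026) call this form of access *prediction-only* and study affine mixing for ridge and logistic regression. Wu et al. (2026) count the teacher labels a student needs in linear models. Su et al. (2026) derive minimax rates in a different problem, where the pseudo-labels are external variables that carry new information about the responses.

We determine the minimax rate in the setting of Wang and Lee. The improvement has two sources. First, if the NW bandwidth is small, different pseudo-labels summarise nearly disjoint parts of the labelled sample. Pooling them then reduces the order of the variance, whereas (1) uses them only to reduce the bias. Second, we remove the bias by fitting a local polynomial through the exact finite-sample mean of the NW smoother, with the design density estimated at a separate scale.

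Both ideas have precedents. The benefit of undersmoothed pseudo-labels was shown by K. Wang (2023) for model selection in kernel ridge regression. Smoothing local averages is familiar from binning (Fan and Marron, 1994). Matching an auxiliary estimator to its model-implied mean is the principle of indirect inference (Gouriéroux et al., 1993).

Section 2 constructs the estimators. The main results are the upper bound in Theorem 9 and the lower bound in Theorem 10, and Theorem 11 gives the limit distributions. Section 3 compares the rates with (1).

## 2 Methodology

We observe $y_i=m(x_i)+\epsilon_i$, $i=1,\dots,n$, and $\mathbf U=(u_1,\dots,u_k)$, where $n\ge4$ and $k\ge2$. All the $x_i$ and $u_j$ are independent with density $p$. Without loss of generality the target is $m(0)$.

Write $B_r$ for the closed ball of radius $r$ about the origin and $|B_1|$ for the volume of $B_1$. The Hölder norm $\|f\|_{C^s}$ is taken on $B_1$. It is the largest of the suprema of the partial derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. For a random vector $Z$, put $\|Z\|_2=(\mathbf E|Z|^2)^{1/2}$. We write $x\prec y$ if $x/y\to0$. Positive constants $c,C$ depend only on $d$, $K$ and the constants in (A1)–(A4) below.

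### 2.1 Supervised estimator

For a bandwidth $0<h\le1/4$, put $\nu=nh^d$ and

$$
K_i(u)=K\Big(\frac{x_i-u}{h}\Big),\quad D(u)=\sum_iK_i(u),\quad W_i(u)=\frac{K_i(u)}{D(u)},\quad \hat m(u)=\sum_iW_i(u)y_i,
$$

with $0/0=0$. We use two standard inequalities (Boucheron et al., 2013, Chapters 2 and 3).

**Lemma 1** *(Efron–Stein). Let $F$ be a square integrable function of independent observations, and let $F^{(i)}$ not depend on the $i$-th observation. Then $\mathbf{Var}(F)\le\sum_i\mathbf E(F-F^{(i)})^2$.*

**Lemma 2** *(Bernstein). Let $Z_i$ be independent and centred, with $|Z_i|\le H$ and $\sum_i\mathbf{Var}(Z_i)\le V$. Then $\mathbf P(|\sum_iZ_i|\ge x)\le2\exp\{-x^2/(2V+2Hx/3)\}$.*

We make the following assumptions.

**(A1)** $\|m\|_{C^s}\le M$, where $s>2$.

**(A2)** $\|p\|_{C^t}\le M$ and $p\ge p_-$ on $B_1$, where $0<p_-<\min\{M,1/|B_1|\}$, $t>1$ and $t\ge(s-1)d/(d+4)$.

**(A3)** $K$ is nonnegative, bounded, even and supported in $B_1$, with $\int K=1$ and $\int zz^TK(z)\,dz=\mu I$.

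**(A4)** The errors are i.i.d. and independent of the covariates, with mean $0$ and variance $\sigma_\epsilon^2\in[0,\sigma^2]$, where $\sigma>0$.

Let $\mathcal P$ be the class of laws satisfying (A1), (A2) and (A4). Lemma 2 gives

$$
\mathbf P\{D(u)<p_-\nu/2\}\le2e^{-c\nu},\qquad u\in B_{1/2}.\tag{2}
$$

Pooling does not reduce the remainder of an asymptotic bias expansion, so we work with the exact mean of $\hat m$. Let $\mathcal Q$ be the set of $C^1$ functions $\pi$ on $B_{1/2}$ with $p_-/2\le\pi\le2M$ and $|\nabla\pi|\le2\sqrt dM$. For $\pi\in\mathcal Q$ and $u\in B_{1/4}$, define

$$
\begin{aligned}
J_\pi(u,\tau)&=\int\{1-e^{-\tau K(z)}\}\pi(u+hz)\,dz,\\
R_\pi(u,z)&=\nu\int_0^\infty K(z)e^{-\tau K(z)}\{1-h^dJ_\pi(u,\tau)\}^{n-1}\,d\tau,\\
S_\pi f(u)&=f(u)+\int R_\pi(u,z)\{f(u+hz)-f(u)\}\pi(u+hz)\,dz .
\end{aligned}
$$

Define also

$$
[f]_u=\sup_{|v-u|\le h}\{|\nabla f(v)|+\|\nabla^2f(v)\|\},\qquad
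\mathcal E_\pi(u)=|(\pi-p)(u)|+\int_{B_1}\int_0^1|\nabla(\pi-p)(u+rhz)|\,dr\,dz .
$$

**Lemma 3** *Suppose that $2M|B_1|h^d\le1$, $u\in B_{1/4}$ and $\pi\in\mathcal Q$. Then*

*(a) $|\mathbf E\hat m(u)-S_pm(u)|\le Ce^{-c\nu}$ and $|S_pf(u)|\le\sup_{|v-u|\le h}|f(v)|$;*

*(b) $|S_\pi f(u)-f(u)|\le Ch^2[f]_u$;*

*(c) $|S_\pi f(u)-S_pf(u)|\le Ch^2[f]_u\,\mathcal E_\pi(u)$.*

**Proof** We have $W_1=\int_0^\infty K_1e^{-\tau D}d\tau$ and $\mathbf Ee^{-\tau K_2}=1-h^dJ_p$. By independence,

$$
S_pf(u)=f(u)+\mathbf E\sum_iW_i\{f(x_i)-f(u)\}=\mathbf E\sum_iW_if(x_i)+f(u)\mathbf P(D=0).
$$

This is an average of values of $f$ within distance $h$ of $u$. Together with (2), it proves (a).

Put $\bar\tau=\min(\tau,1)$. Since $c\bar\tau K\le1-e^{-\tau K}\le C\bar\tau1_{B_1}$, we have $J_\pi,J_p\ge c\bar\tau$ and $|J_\pi-J_p|\le C\bar\tau\mathcal E_\pi(u)$. Therefore

$$
0\le R_\pi\le\int_0^\infty Ke^{-\tau K}\nu e^{-c\nu\bar\tau}d\tau\le C,\qquad
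|R_\pi-R_p|\le C\mathcal E_\pi(u)\int_0^\infty Ke^{-\tau K}\nu^2\bar\tau e^{-c\nu\bar\tau}d\tau\le C\mathcal E_\pi(u),
$$

as is seen by splitting the integrals at $\tau=1$. Since $R_\pi$ is even in $z$, the difference $S_\pi f(u)-f(u)$ equals

$$
\int_{B_1}R_\pi\Big[\{f(u+hz)-f(u)\}\{\pi(u+hz)-\pi(u)\}+\frac{\pi(u)}2\{f(u+hz)+f(u-hz)-2f(u)\}\Big]dz .
$$

The square bracket is $O(h^2[f]_u)$, which gives (b). Replacing $\pi$ by $p$ changes the bracket by at most $Ch^2[f]_u\mathcal E_\pi(u)$ in $L^1(B_1)$. With the bound on $R_\pi-R_p$, this gives (c). ■

The next lemma shows that only overlapping windows contribute to the variance of pooled pseudo-labels. Put

$$
\xi(u)=\hat m(u)-\mathbf E\hat m(u),\qquad \xi^\circ(u)=\{\nu p(0)\}^{-1}\sum_iK_i(u)\epsilon_i .
$$

**Lemma 4** *Let $\nu\ge1$ and $0\le g\le1/4$. For fixed points $v_j\in B_g$ and fixed vectors $w_j$, put $Q=\sum_{j,j'}|w_j||w_{j'}|1\{|v_j-v_{j'}|\le2h\}$. Then*

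$$
\Big\|\sum_jw_j\xi(v_j)\Big\|_2^2\le\frac{CQ}\nu,\qquad
\Big\|\sum_jw_j(\xi-\xi^\circ)(v_j)\Big\|_2^2\le\frac{CQ}{\nu}(g^2+h^2+\nu^{-1}).
$$

**Proof** Let $\hat m^{(i)}$ be the NW estimator without observation $i$. The difference

$$
\Delta_i(u)=\hat m(u)-\hat m^{(i)}(u)=W_i(u)\{y_i-\hat m^{(i)}(u)\}
$$

vanishes unless $|x_i-u|\le h$. By Lemma 1 and the Cauchy–Schwarz inequality, the first squared norm is at most $Q\sup_{u\in B_g}\mathbf E\sum_i\Delta_i(u)^2$. Given the covariates, $\Delta_i^2$ has mean at most $CW_i^2$. Moreover $\sum_iW_i^2\le\min(1,C/D)$, which has mean at most $C/\nu$ by (2). This proves the first bound.

For $\hat m-\xi^\circ$, the corresponding difference is

$$
W_i\Big[\Big\{1-\frac D{\nu p(0)}\Big\}\epsilon_i+m(x_i)-\hat m^{(i)}(u)\Big].
$$

If $W_i>0$ and $D\ge p_-\nu/2$, then $m(x_i)-\hat m^{(i)}(u)$ has conditional mean square at most $C(h^2+\nu^{-1})$. The sum of the squared differences therefore has conditional mean at most

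$$
\frac C\nu\Big[\Big\{1-\frac D{\nu p(0)}\Big\}^2+h^2+\nu^{-1}\Big]+C\,1\{D<p_-\nu/2\}.
$$

The second bound follows from (2), $\mathbf ED=\nu\{p(0)+O(g+h)\}$ and $\mathbf{Var}(D)\le C\nu$. ■

### 2.2 Self-supervised estimator

Put

$$
q=\lfloor k/2\rfloor,\qquad b=\tfrac14k^{-1/(2t+d)},\qquad\gamma=\frac{t-1}{2t+d}.
$$

Let $\check p$ be the kernel density estimator based on $u_{q+1},\dots,u_k$ with bandwidth $b$. Its kernel is smooth, is supported in $B_1$, and has vanishing moments of orders $1,\dots,\lceil t\rceil$. Set $\tilde p=\check p$ if $\check p\in\mathcal Q$, and $\tilde p\equiv p_-$ otherwise.

**Lemma 5** *For every $u\in B_{1/4}$, $\|\mathcal E_{\tilde p}(u)\|_2\le Ck^{-\gamma}$.*

**Proof** Since $\mathcal E_{\tilde p}\le C$, we may assume that $k$ is large. On $B_{1/2}$, both $\check p$ and $\nabla\check p$ have bias $O(b^{t-1})$ by Taylor's theorem, and variance $O\{(kb^{d+2})^{-1}\}$. Their root mean squared errors are thus $O(k^{-\gamma})$.

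By Lemma 2, at a given point either deviates from its mean by a fixed amount with probability at most $C\exp(-ck^{2\gamma})$. Both are Lipschitz with constant $Cb^{-d-2}$. A union bound over a grid of size polynomial in $k$ then gives $\mathbf P(\check p\notin\mathcal Q)\le C/k$. As $\gamma<1/2$, the result follows from Minkowski's inequality. ■

The remaining points are used to fit a polynomial. We require a second bandwidth $g$ satisfying the following condition, in which $c_1\le1$ is a sufficiently small constant.

**(A5)** $k^{-1/d}/4\le g\le1/4$ and $n^{-1/d}\le h\le c_1g$.

Let $\phi(z)$ be the vector of monomials of degree less than $s$, with first entry $1$. Define

$$
\Gamma=\int_{B_1}\phi\phi^T,\qquad\Gamma_r=\frac1{qr^d}\sum_{j\le q,\ |u_j|\le r}\phi(u_j/r)\phi(u_j/r)^T .
$$

Call $r$ *regular* if $p_-\Gamma/2\le\Gamma_r\le2M\Gamma$ in the positive semidefinite order. Let $G$ be the smallest regular radius among those of $g,2g,4g,\dots$ that do not exceed $1/4$, and let $\Omega$ be the event that one exists.

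Since $p_-\Gamma\le\mathbf E\Gamma_r\le M\Gamma$, Lemma 2 applied entrywise shows that $r$ is irregular with probability at most $C\exp(-ckr^d)$. As $kg^d\ge4^{-d}$, it follows that

$$
\mathbf P(\Omega^c)\le Ce^{-ck},\qquad\|G^s1_\Omega\|_2\le Cg^s,\qquad\|G^{s-2}1_\Omega\|_2\le Cg^{s-2}.\tag{3}
$$

On $\Omega$, write $\phi_G=\phi(\cdot/G)$ and set

$$
A=\frac1{qG^d}\sum_{j\le q,\ |u_j|\le G}\phi_G(u_j)\{S_{\tilde p}\phi_G(u_j)\}^T,\qquad
w_j=\frac{A^{-1}\phi_G(u_j)}{qG^d}\,1\{j\le q,\ |u_j|\le G\}.
$$

The top left entry of $\Gamma_G$ shows that the sum has at most $CqG^d$ terms. Lemma 3(b) then gives $\|A-\Gamma_G\|\le C(h/G)^2$. For small $c_1$, the matrix $A$ is therefore invertible, and

$$
|w_j|\le\frac C{qG^d},\qquad\sum_j|w_j|\le C.\tag{4}
$$

Define

$$
\hat\theta=\sum_jw_j\hat m(u_j),\qquad\hat T=\hat\theta^T\phi_G,\qquad\hat r=\hat T(0).
$$

Thus $\hat T$ is the polynomial whose predicted pseudo-labels have the same local moments as the observed ones. On $\Omega^c$ we set $\hat r=\hat m(0)$.

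**Theorem 6** *Under (A1)–(A5), with $V_0=(ng^d)^{-1}\{1+(kh^d)^{-1}\}$,*

$$
\|\hat r-m(0)\|_2\le C\big(V_0^{1/2}+g^s+h^2k^{-\gamma}+e^{-c\nu}\big).
$$

**Proof** Work first on $\Omega$. Let $T=\theta^T\phi_G$ be the Taylor polynomial of $m$ at $0$ of degree $\lceil s\rceil-1$. By the definition of $A$, we have $\sum_jw_jS_{\tilde p}T(u_j)=\theta$. Write

$$
\hat m-S_{\tilde p}T=\xi+(\mathbf E\hat m-S_pm)+S_p(m-T)+(S_p-S_{\tilde p})T.\tag{5}
$$

Evaluating at $u_j$ and summing with weights $w_j$ gives $\hat\theta-\theta=I_1+I_2+I_3+I_4$. Lemma 3(a) and (4) yield $|I_2|\le Ce^{-c\nu}$ and $|I_3|\le CG^s$.

Since $[T]_u\le C$, Lemma 3(c) gives

$$
|I_4|\le\frac{Ch^2}{qG^d}\sum_{j\le q,\ |u_j|\le G}\mathcal E_{\tilde p}(u_j).
$$

The points $u_1,\dots,u_q$ determine $G$ and are independent of $\tilde p$. Conditioning on them and using Lemma 5, we obtain $\|I_41_\Omega\|_2\le Ch^2k^{-\gamma}$.

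For $I_1$, apply Lemma 4 given $\mathbf U$. The expected number of pairs $(j,j')$, including $j=j'$, with $u_j,u_{j'}\in B_r$ and $|u_j-u_{j'}|\le2h$ is at most $Ckr^d(1+kh^d)$. Summing over the possible values of $G$ gives

$$
\mathbf E(Q1_\Omega)\le C\sum_{l\ge0}\frac{1+kh^d}{k(2^lg)^d}\le C\nu V_0 .\tag{6}
$$

Hence $\|I_11_\Omega\|_2^2\le CV_0$. Since $\hat r-m(0)$ is the first entry of $\hat\theta-\theta$, this proves the bound on $\Omega$.

Finally, $\Omega$ is independent of $\hat m(0)$. By (3) and Lemmas 3 and 4, its complement contributes at most $Ck^{-1/2}(\nu^{-1/2}+h^2)\le C(V_0^{1/2}+h^2k^{-\gamma})$. ■

### 2.3 Hybrid estimator

When $k$ is very small, the unlabelled points lie too far from the target for $\hat r$ to be accurate. They can still be used to estimate the bias of $\hat m(0)$. Define

$$
\hat y=\hat m(0)+\hat r-S_{\tilde p}\hat T(0)\quad\text{on }\Omega,\qquad\hat y=\hat m(0)\quad\text{on }\Omega^c .
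$$

**Theorem 7** *Under (A1)–(A5),*

$$
\|\hat y-m(0)-\xi(0)\|_2\le C\big\{(h/g)^2\nu^{-1/2}+h^2g^{s-2}+h^2k^{-\gamma}+e^{-c\nu}\big\}.
$$

*In particular, $\|\hat y-m(0)\|_2\le C(\nu^{-1/2}+h^2g^{s-2}+h^2k^{-\gamma})$.*

**Proof** On $\Omega$, since $T(0)=m(0)$,

$$
\hat y-m(0)=\{\hat m(0)-S_{\tilde p}T(0)\}-(S_{\tilde p}-\mathrm{Id})(\hat T-T)(0).
$$

By (5) and Lemmas 3 and 5, the first term differs from $\xi(0)$ by at most $C(e^{-c\nu}+h^s+h^2k^{-\gamma})$ in $\|\cdot\|_2$. By Lemma 3(b), the second is bounded in absolute value by

$$
C(h/G)^2|\hat\theta-\theta|\le C(h/g)^2(|I_1|+|I_2|+|I_4|)+Ch^2G^{s-2}.
$$

Now use (3), the bounds in the preceding proof, and the inequality $V_0\le C/\nu$, which follows from (A5). On $\Omega^c$, Lemma 3 gives $|\hat y-m(0)-\xi(0)|\le C(h^2+e^{-c\nu})$, and $\mathbf P(\Omega^c)^{1/2}\le Ck^{-\gamma}$. The last assertion follows from Lemma 4. ■

We now choose the bandwidths. Put

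$$
a=\min\Big\{\frac{t-1}{2t+d},\frac{s-2}d\Big\},\qquad
k_1=n^{2d/\{s(d+4)-ad^2\}},\qquad
k_2=n^{sd/\{(2s+d)(2+ad)\}}.
$$

The inequality $ad\le s-2$ implies $k_1\le k_2$, with equality when $ad=s-2$. The rate is

$$
\rho=\rho(n,k)=
\begin{cases}
\rho_1=(nk^{ad/2})^{-2/(d+4)}, & k\le k_1,\\[2pt]
\rho_2=(nk^{1+ad/2})^{-2s/(sd+4s+2d)}, & k_1\le k\le k_2,\\[2pt]
\rho_0=n^{-s/(2s+d)}, & k\ge k_2 .
\end{cases}\tag{7}
$$

**Lemma 8** *We have $\rho=\max\{\rho_0,\min(\rho_1,\rho_2)\}$ and $k_2=n^\kappa$ with $\kappa<1$. If $k\le k_2$ and $h_*=(\rho k^a)^{1/2}$, then*

$$
nh_*^d\rho^2\max(1,k\rho^{d/s})=1,\qquad\rho\le k^{-a-2/d},\qquad\rho\le n^{-2/(d+4)},\qquad nh_*^d\ge n^c .\tag{8}
$$

*In this range, $k\rho^{d/s}\le1$ if and only if $k\le k_1$.*

**Proof** The number $\varepsilon=\min(\rho_1,\rho_2)$ solves $nk^{ad/2}\varepsilon^{2+d/2}\max(1,k\varepsilon^{d/s})=1$. The maximum equals $1$ exactly when $k\rho_1^{d/s}\le1$, that is, when $k\le k_1$. Rewrite the equation as

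$$
(\varepsilon/\rho_0)^{2+d/s}\cdot\big\{(k^a\varepsilon)^{d/2}\max(\varepsilon^{-d/s},k)\big\}=1 .
$$

Both factors increase with $\varepsilon$, because $s>2$. The first equals $1$ at $\rho_0$. The second equals $1$ at $k^{-a-2/d}$, because $a+2/d\le s/d$. Thus $\varepsilon$ lies between these two values. Since $k\le k_2$ is equivalent to $\rho_0\le k^{-a-2/d}$, this proves the formula for $\rho$ and the first three relations in (8).

Next, $1/\kappa=(a+2/d)(2+d/s)$, so $\kappa<1$ means that $a+2/d>s/(2s+d)$. This is clear if $a=(s-2)/d$. Suppose that $a=\gamma$. The last condition in (A2) is equivalent to

$$
\gamma+2/d\ge s/(2t+d),\tag{9}
$$

which settles the case $t<s$. If $t\ge s$, use $\gamma\ge(s-1)/(2s+d)$ instead. Finally, $k\le\rho^{-\kappa(2+d/s)}$, so that

$$
nh_*^d=\min(\rho^{-2},\rho^{-2-d/s}/k)\ge\rho^{-2(1-\kappa)}\ge n^c .\qquad■
$$

For $k\le k_2$, set $h=c_1h_*/4$ and define

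$$
\hat y_*=\begin{cases}\hat y\ \text{ with }g=k^{-1/d}/4, & k\le k_1,\\ \hat r\ \text{ with }g=\rho^{1/s}/4, & k_1<k\le k_2 .\end{cases}
$$

For $k>k_2$, apply the same rule to the first $\lfloor k_2\rfloor$ unlabelled points.

**Theorem 9** *Under (A1)–(A4) there is a constant $n_0$ such that, for all $n\ge n_0$ and $k\ge2$,*

$$
\sup_{\mathcal P}\|\hat y_*-m(0)\|_2\le C\rho(n,k).
$$

**Proof** Let $k\le k_2$. By Lemma 8, $h_*\le k^{-1/d}\le4g\le1$ and $\nu\ge cn^c$. Hence, for large $n$, (A5) holds and $e^{-c\nu}\le\rho$. Also $h^2k^{-\gamma}\le h_*^2k^{-a}=\rho$.

If $k\le k_1$, then $\nu^{-1/2}\le C\rho$ by (8), and $h^2g^{s-2}\le h_*^2k^{-a}=\rho$. Theorem 7 gives the result. If $k_1<k\le k_2$, then $g^s\le\rho$, and $V_0\le2/(\nu kg^d)\le C\rho^2$ by (8). Theorem 6 gives the result. For $k>k_2$, note that $\rho(n,\lfloor k_2\rfloor)\le\lfloor k_2\rfloor^{-a-2/d}\le C\rho_0$. ■

### 2.4 Lower bound

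Let $\mathbf Z=(\hat m(0),\hat m(u_1),\dots,\hat m(u_k))$. A *pseudo-label estimator* is a measurable function $\psi(\mathbf U,\mathbf Z)$, which may depend on $n$, $k$, $h$, $K$ and the constants defining $\mathcal P$. Call it *$\Lambda$-stable* if

$$
|\psi(\mathbf U,z)-\psi(\mathbf U,z')|\le\Lambda\|z-z'\|_\infty\quad\text{for all }\mathbf U,z,z'.
$$

This says that rounding errors in the pseudo-labels are amplified at most $\Lambda$ times. The dependence on $\mathbf U$ is unrestricted.

The estimator of Wang and Lee is $\{1+2(h/g)^2\}$-stable, and $h/g$ is bounded under their tuning. By (4) and Lemma 3(b), $\hat y_*$ is $\Lambda_0$-stable for a constant $\Lambda_0$.

**Theorem 10** *There is a constant $n_0$ such that the following hold for all $n\ge n_0$, $k\ge2$ and $0<h\le1/4$.*

*(a) Every estimator, even one that uses all labelled and unlabelled data, has maximal root mean squared error over $\mathcal P$ at least $c\rho_0$.*

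*(b) If $k\le k_2$ and $h\le h_*$, every pseudo-label estimator satisfies $\sup_{\mathcal P}\|\psi-m(0)\|_2\ge c\rho$.*

*(c) If $K$ is Lipschitz on $\mathbb R^d$ and $\Lambda\ge1$, every $\Lambda$-stable pseudo-label estimator satisfies*

$$
\sup_{\mathcal P}\|\psi-m(0)\|_2\ge c\Lambda^{-C}\rho .
$$

Part (a) is the classical bound of Stone (1980), which the unlabelled sample does not affect. The proof of the theorem is in Appendix A. For a Lipschitz kernel and any fixed $\Lambda\ge\Lambda_0$, Theorems 9 and 10 give

$$
\inf_{0<h\le1/4}\ \inf_{\psi\ \Lambda\text{-stable}}\ \sup_{\mathcal P}\|\psi-m(0)\|_2\asymp\rho(n,k).
$$

The exponents are unchanged if $\Lambda$ is allowed to grow as $n^{o(1)}$.

### 2.5 Asymptotic normality

Let $L(z)$ be the first entry of $\Gamma^{-1}\phi(z)1\{|z|\le1\}$. This is the equivalent kernel of local polynomial regression with uniform weights.

**Theorem 11** *Fix a law in $\mathcal P$ with $\sigma_\epsilon>0$. Let $n\to\infty$ with (A5) in force, $h/g\to0$ and $\nu/\log n\to\infty$.*

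*(a) If $h^2(g^{s-2}+k^{-\gamma})\prec\nu^{-1/2}$, then $\nu^{1/2}\{\hat y-m(0)\}$ is asymptotically normal with mean $0$ and variance $\sigma_\epsilon^2p(0)^{-1}\int K^2$.*

*(b) Put*

$$
V=\frac{\sigma_\epsilon^2\int L^2}{ng^dp(0)}\Big\{1+\frac{\int K^2}{qh^dp(0)}\Big\}.
$$

*If $g\to0$, $kg^d\to\infty$ and $g^s+h^2k^{-\gamma}\prec V^{1/2}$, then $V^{-1/2}\{\hat r-m(0)\}$ is asymptotically standard normal.*

The proof is in Appendix B. The first factor of $V$ is the asymptotic variance of the corresponding local polynomial estimator computed from the labelled sample (Ruppert and Wand, 1994). The factor in braces is the cost of seeing only pseudo-labels, and it tends to $1$ when $kh^d\to\infty$.

## 3 Comparison of Rates

The expansions of Wang and Lee have remainders $O(h^4)$ in both the numerator and the denominator of $\hat m$. They thus use four derivatives of $m$ and of $p$, and the natural comparison is at $s=t=4$. Their rate (1) equals $\max(\rho_0,\rho_1)$ evaluated at $s=4$ and $a=2/(d+6)$.

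**The case $s=t=4$.** Here $a=\min\{3/(d+8),2/d\}$, which exceeds $2/(d+6)$. Hence $\rho$ is of strictly smaller order than (1) throughout the range $1\prec k\prec n^{(d+6)/(d+8)}$, in every dimension. The rate $n^{-4/(d+8)}$ is reached at $k_2=n^{4d/(5d+16)}$ if $d\le16$, and at $k_2=n^{d/(d+8)}$ if $d\ge16$.

**The case $s=4$, $t=3$.** Here $a=2/(d+6)$. Theorem 10 shows that (1) is the optimal order for stable estimators up to $k_1=n^{d(d+6)/(d^2+20d+48)}$. It is suboptimal for $k_1\prec k\prec n^{(d+6)/(d+8)}$. The threshold $k_2$ is that of Wang and Lee raised to the power $d/(d+3)$.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Wang and Lee | 7/9 | 4/5 | 9/11 | 5/6 |
| Theorem 9, $t=3$ | 7/36 | 8/25 | 9/22 | 10/21 |
| Theorem 9, $t=4$ | 4/21 | 4/13 | 12/31 | 4/9 |

*Table 1: Exponent $\kappa$ such that $n^\kappa$ unlabelled points give error of order $n^{-4/(d+8)}$ when $s=4$.*

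**The case $s>4$.** The rate (1) stops improving at $n^{-4/(d+8)}$. The rate (7) continues to $n^{-s/(2s+d)}$, although the pseudo-labels still come from one NW fit with a nonnegative kernel. By Lemma 8, this never requires more than $n^\kappa$ unlabelled points, with $\kappa<1$.

## 4 Conclusion

We have found the minimax rate for stable estimation from the pseudo-labels of a Nadaraya–Watson fit. Below $k_1$, the unlabelled points are best used to correct the bias of the fitted value. Between $k_1$ and $k_2$, the pseudo-labels should be pooled, so that they also reduce the variance. From $k_2$ onwards they support the same rate as the whole labelled sample, and no method can do better.

Some questions remain. Our tuning uses $s$, $t$, $M$ and $p_-$, and we have not studied adaptation or finite-sample performance. Designs rougher than (A2) permits are not covered. For $k<k_2$ and $h>h_*$, the lower bound assumes stability and a Lipschitz kernel. We do not know whether an estimator that amplifies rounding errors polynomially could do better there.

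## Appendix A. Lower Bound

Fix $\bar p$ with $p_-<\bar p<\min\{M,1/|B_1|\}$. Let $p_0$ be the uniform density of height $\bar p$ on a ball about the origin; this ball contains $B_1$. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_{1/2}$ and supported in $B_1$. The constant $\eta>0$ is taken small enough for all the laws below to lie in $\mathcal P$. We call $0,u_1,\dots,u_k$ the *query points*, and write $v_{(1)}$ for the first coordinate of $v$.

### A.1 Parts (a) and (b)

Take design $p_0$, errors $N(0,\sigma^2)$, and the regression functions $m_0=0$ and $m_1=\eta\varepsilon\chi(\cdot/\varepsilon^{1/s})$. If the Kullback–Leibler divergence between the two laws of the observations is at most $C$, then every estimator has maximal error at least $c\varepsilon$ (Tsybakov, 2009, Theorem 2.2).

With all the data observed, the divergence is at most $Cn\varepsilon^{2+d/s}$. Taking $\varepsilon=\rho_0$ proves (a).

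The pair $(\mathbf U,\mathbf Z)$ is a function of the covariates and of those $y_i$ for which $x_i$ is within distance $h$ of a query point. The probability that $x_i$ has this property and lies in the support of $m_1$ is at most $Ch^d(1+k\varepsilon^{d/s})$. The divergence is therefore at most $Cnh^d\varepsilon^2(1+k\varepsilon^{d/s})$. For $\varepsilon=\rho$ and $h\le h_*$, this is bounded by (8), which proves (b).

### A.2 Part (c): reductions

Put $\beta=c_2/\Lambda$ and $k_0=\beta^{-2(2t+d)}$. We choose $c_2$ small, then $c_3$ small, and then $n_0$ large. If $\Lambda>n^{c_3}$, part (c) follows from (a) by taking the exponent $C$ large. By (a) and (b) we may therefore assume that

$$
\Lambda\le n^{c_3},\qquad k\le k_2,\qquad h\ge h_* .
$$

Then $k\le n$ and $\nu\ge n^c$. By (2), under design $p_0$ and with probability at least $0.9$,

$$
D(u)\ge p_-\nu/2\quad\text{at every query point in }B_{1/2}.\tag{10}
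$$

From now on all errors $\epsilon_i$ are zero. Consider two laws in $\mathcal P$ with $\Delta=|m_1(0)-m_0(0)|$. Suppose that their data can be coupled so that, with probability at least $1/4$,

$$
\mathbf U=\mathbf U'\quad\text{and}\quad\|\mathbf Z-\mathbf Z'\|_\infty\le C\beta\Delta,\tag{11}
$$

where $C$ does not depend on $c_2$. For small $c_2$, the two estimates differ by at most $\Delta/2$ on this event, so their absolute errors sum to at least $\Delta/2$. The maximal risk is then at least $\Delta/16$. We construct such a pair in each of three cases.

### A.3 Large bandwidths

Suppose that $h\ge\beta\rho^{1/s}$. Take design $p_0$ with common covariates, $r=\beta h$, $m_0=0$ and $m_1=\eta r^s\chi(\cdot/r)$.

Under $m_0$ we have $\mathbf Z=0$. Under $m_1$, $\hat m(u)$ vanishes outside $B_{1/2}$ and is at most $C\Delta\,\#\{i:x_i\in B_r\}/D(u)$ inside. By Markov's inequality, the count is at most $C\beta^d\nu$ with probability at least $3/4$. Together with (10) this gives (11), and $\Delta=\eta r^s\ge\eta\beta^{2s}\rho$.

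In the remaining cases, $h_*\le h\le\beta\rho^{1/s}$.

### A.4 Unknown curvature

Suppose that $a=(s-2)/d$ or $k\le k_0$, and put $r=k^{-1/d}/4$. Then $h\le r/2$. In the first case this follows from $\rho\le k^{-s/d}$. In the second it follows from $\rho\le n^{-2/(d+4)}$ and $\Lambda\le n^{c_3}$. Take design $p_0$ with common covariates, $m_0=0$ and

$$
m_1(v)=\eta r^{s-2}(v_{(1)}^2-\mu h^2)\chi(v/r).
$$

In both cases,

$$
\Delta=\eta\mu r^{s-2}h^2\ge c\rho k^{a-(s-2)/d}\ge c\Lambda^{-C}\rho .
$$

With probability at least $1-k\bar p|B_1|(2r)^d\ge1/2$, no $u_j$ lies in $B_{2r}$, and then every $\hat m(u_j)$ is zero. At the origin, under $m_1$,

$$
\hat m(0)=\frac{\Delta}{\mu D(0)}\sum_iK(x_i/h)\{(x_i/h)_{(1)}^2-\mu\}.
$$

The sum has mean $0$ and variance at most $C\nu$. By Chebyshev's inequality and (10), $|\hat m(0)|\le C\Delta\nu^{-1/2}\le\beta\Delta$ with probability at least $0.8$. Thus (11) holds.

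### A.5 Unknown design

Suppose finally that $a=\gamma$ and $k>k_0$. We perturb the design by an amount that $\mathbf U$ cannot detect, and change $m$ so as to cancel the effect on the pseudo-labels.

With $b$ as in Section 2.2, (8) and (9) give $\rho\le(4b)^s$, and hence $h\le4\beta b$. Put

$$
\delta=\eta\rho b/h^2\le\eta bk^{-\gamma}\le C\eta b^t,\qquad\Phi(z)=\tfrac12z_{(1)}^2\chi(z),\qquad\varphi=\partial_1\Phi .
$$

**The designs.** The map $F(v)=v+\delta b\,\Phi(v/b)(1,0,\dots,0)^T$ is a diffeomorphism. It is the identity outside $B_b$ and has Jacobian $1+\delta\varphi(v/b)$. If $x_i$ has density $p_0$, then $x_i'=F^{-1}(x_i)$ has density

$$
p_1(v)=p_0(v)\{1+\delta\varphi(v/b)\},\qquad\text{and}\qquad|x_i'-x_i|\le C\delta b .
$$

We have $\|p_1-p_0\|_{C^t}\le C\eta$. The divergence between the two laws of the unlabelled sample is at most $Ck\delta^2b^d\le C\eta^2$. By Pinsker's inequality, we can couple them so that $\mathbf U=\mathbf U'$ with probability at least $3/4$, independently of the labelled data.

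**The regression functions.** With $\vartheta=M/2$, take

$$
m_0(v)=\vartheta v_{(1)},\qquad m_1=m_0-f,\qquad f(v)=\vartheta\mu\eta\rho\,(\partial_1\varphi)(v/b).
$$

Then $\|f\|_{C^s}\le C\eta\rho b^{-s}\le C\eta$ and $\Delta=f(0)=\vartheta\mu\eta\rho$. We compare the laws $(m_0,p_0)$ and $(m_1,p_1)$, marking quantities under the second with a prime.

**The pseudo-labels.** The two fits agree at every $u$ with $|u|>b+h$. Fix $u$ with $|u|\le b+h$, and let $N=\sum_iK_i(u)\{(x_i-u)/h\}_{(1)}$. When $D,D'>0$,

$$
\hat m'(u)-\hat m(u)=\vartheta h\Big(\frac{N'}{D'}-\frac ND\Big)-f(u)+O(\Delta h/b).\tag{12}
$$

By (A3) and Taylor's theorem, $\mathbf EN=0$, $\mathbf ED=\nu\bar p$, $\mathbf ED'=\nu\bar p\{1+O(\delta)\}$ and

$$
\mathbf EN'=\nu\bar p\,\frac{\delta h}b\big\{\mu(\partial_1\varphi)(u/b)+O(h/b)\big\}.
$$

Because $K$ is Lipschitz, the summands of $N'-N$ and $D'-D$ are bounded by $C\delta b/h$. Each is nonzero with probability at most $Ch^d$. Put $\ell=\log(k+1)$ and $\zeta=(\ell/\nu)^{1/2}$, which is small for large $n$. By Lemma 2, with probability at least $1-1/\{4(k+1)\}$:

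- $N$, $D$ and $D'$ are within $C\nu\zeta$ of their means;
- $N'-N$ and $D'-D$ are within $C\nu\zeta\delta b/h$ of their means.

On this event $D,D'\ge c\nu$, and

$$
\begin{aligned}
h\Big(\frac{N'}{D'}-\frac ND\Big)&=h\,\frac{N'-N}{D'}-h\,\frac{N(D'-D)}{DD'}\\
&=\frac{\delta h^2}b\Big\{\mu(\partial_1\varphi)(u/b)+O\Big(\frac hb+\delta+\frac{\zeta b^2}{h^2}\Big)\Big\}.
\end{aligned}
$$

Since $\delta h^2/b=\eta\rho$, the leading term cancels $f(u)$ in (12). For the remainder, $h\ge h_*$, (8) and $k\rho^{d/s}\le k(4b)^d=(4b)^{-2t}$ give

$$
\frac{\zeta b^2}{h^2}\le\frac{\ell^{1/2}b^2}{h_*^2(nh_*^d)^{1/2}}=\ell^{1/2}b^2k^{-\gamma}\max(1,k\rho^{d/s})^{1/2}\le Cb\,\ell^{1/2}.
$$

Also $h/b\le4\beta$ and $\delta\le Cb$, while $b\ell^{1/2}\le C\beta$ because $k>k_0$. Hence $|\hat m'(u)-\hat m(u)|\le C\beta\Delta$.

Conditioning on the unlabelled samples and taking a union bound over the $k+1$ query points proves (11). As $\Delta\ge c\rho$, the proof of Theorem 10 is complete. ■

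## Appendix B. Asymptotic Normality

**Part (a).** By Theorem 7, and by Lemma 4 applied to the single point $0$,

$$
\hat y-m(0)=\xi^\circ(0)+o_p(\nu^{-1/2}).
$$

The variable $\xi^\circ(0)$ is a centred i.i.d. sum with variance $\{1+o(1)\}\sigma_\epsilon^2\int K^2/\{\nu p(0)\}$. The coefficient of each $\epsilon_i$ is independent of $\epsilon_i$ and is at most $C/\nu\prec\nu^{-1/2}$. Since the error law is fixed, Lindeberg's condition holds.

**Part (b).** Note that $V\asymp V_0$. The assumptions give $\mathbf P(G=g)\to1$ and $A\to p(0)\Gamma$ in probability. In the proof of Theorem 6, the terms $I_2,I_3,I_4$ are now $o_p(V^{1/2})$, and $AI_1=O_p(V^{1/2})$. We may therefore replace $A$ by its limit. By Lemma 4 and the pair count used in (6), we may also replace $\xi$ by $\xi^\circ$. This gives

$$
\hat r-m(0)=\frac1{np(0)}\sum_i\omega(x_i)\epsilon_i+o_p(V^{1/2}),\tag{13}
$$

where

$$
\omega(v)=h^{-d}\sum_{j\le q}l_jK\Big(\frac{v-u_j}h\Big),\qquad l_j=\frac{L(u_j/g)}{qg^dp(0)} .
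$$

Given $\mathbf U$, the leading term of (13) is a centred i.i.d. sum with variance $\{1+o(1)\}\sigma_\epsilon^2\int\omega^2/\{np(0)\}$. Here

$$
\int\omega^2=h^{-d}\Big(\int K^2\Big)\sum_jl_j^2+h^{-d}\sum_{j\ne j'}l_jl_{j'}(K*K)\Big(\frac{u_j-u_{j'}}h\Big).
$$

Since $qg^d\to\infty$, Chebyshev's inequality gives $\sum_jl_j^2=\{1+o_p(1)\}\int L^2/\{qg^dp(0)\}$. The second term has mean $\{1+o(1)\}g^{-d}\int L^2$, because $h/g\to0$ and translation is continuous in $L^2$. It is a multiple of a U-statistic of order two, so its variance is at most

$$
\frac{C(q^3g^d+q^2g^dh^{-d})}{(qg^d)^4}=\frac{C}{qg^{3d}}\Big(1+\frac1{qh^d}\Big)\prec(nV)^2 .
$$

The conditional variance in (13) is thus $V\{1+o_p(1)\}$. Finally, the same pair count gives

$$
\frac{\sup_v\omega(v)^2}{n^2}\le\frac C{\nu^2}\sum_{j,j'}|l_j||l_{j'}|1\{|u_j-u_{j'}|\le2h\}=O_p(V/\nu)=o_p(V).
$$

Lindeberg's condition therefore holds in probability given $\mathbf U$. Bounded convergence of the conditional distribution functions completes the proof. ■

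## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

H. Dang, P. Patil, and A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.

M. Di Marzio and C. C. Taylor. On boosting kernel regression. *Journal of Statistical Planning and Inference*, 138(8):2483–2498, 2008.

J. Fan and J. S. Marron. Fast implementations of nonparametric curve estimators. *Journal of Computational and Graphical Statistics*, 3(1):35–56, 1994.

C. Gouriéroux, A. Monfort, and E. Renault. Indirect inference. *Journal of Applied Econometrics*, 8:S85–S118, 1993.

D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. In *ICML Workshop on Challenges in Representation Learning*, 2013.

S. M. S. Lee and M. Soleymani. A simple formula for mixing estimators with different convergence rates. *Journal of the American Statistical Association*, 110(512):1463–1478, 2015.

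B. U. Park, Y. K. Lee, and S. Ha. $L_2$ boosting in kernel regression. *Bernoulli*, 15(3):599–613, 2009.

D. Ruppert and M. P. Wand. Multivariate locally weighted least squares regression. *Annals of Statistics*, 22(3):1346–1370, 1994.

W. R. Schucany, H. L. Gray, and D. B. Owen. On bias reduction in estimation. *Journal of the American Statistical Association*, 66(335):524–533, 1971.

C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8(6):1348–1360, 1980.

J. Su, Y. Zhou, and J. Huang. Prediction-powered regression via calibration: Beyond the supervised minimax benchmark. arXiv:2611.30976, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Wang and S. Lee. Semi-supervised learning based on kernel regression. Manuscript, The University of Hong Kong.

K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.

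L. Wasserman and J. Lafferty. Statistical analysis of semi-supervised regression. In *Advances in Neural Information Processing Systems*, volume 20, 2007.

W. Wu, F. Zhang, H. Zhang, and C. Fang. What makes a strong model? A unified spectral analysis of knowledge transfer over high-dimensional linear regression. arXiv:2606.01292, 2026.
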